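# Dimension-Free Offline Reinforcement Learning for Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear MDP, an offline learner can compete with any policy whose *mean* feature vector is covered by the data. Known methods that do so with $O(\varepsilon^{-2})$ samples pay a polynomial factor in the feature dimension, even when all parameter norms are bounded. Their guarantees are therefore void for kernel and overparametrized models. We determine the sample complexity when the dimension is unrestricted. Our algorithm is a single-loop, polynomial-time primal-dual method whose analysis needs no uniform convergence over policies. For every data covariance and every ellipsoidal coverage condition, its error is the effective horizon times the error of an associated linear estimation problem, and we prove a matching lower bound. In particular, under the coverage ratio of order $c\in(0,1]$, the dimension-free sample complexity is $\widetilde\Theta(\varepsilon^{-2/c})$. One adaptive procedure attains these rates, and the optimal rates under every polynomial eigenvalue decay, without knowing the behavior policy, the spectrum or the coverage. The results hold for both discounted and average rewards.

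## 1 Introduction

Offline Reinforcement Learning (RL) asks for a good policy given only logged transitions. What can be achieved depends on how well the log covers the policy one wants to match. In linear MDPs, it suffices to cover one vector: the mean feature $\lambda^*$ of that policy (Zanette et al., 2021). Gabbianelli, Neu, Okolo and Papini (2023) measure this by $C_c=\|\Lambda^{-c}\lambda^*\|^2$, where $\Lambda$ is the feature covariance of the data and $c\in\{1/2,1\}$. They give a double-loop primal-dual method that needs $O(\varepsilon^{-4})$ samples. They ask for a single-loop method with rate $\varepsilon^{-2}$ and linear dependence on $C_c$.

Hong and Tewari (2024) and Neu and Okolo (2024) reached the rate $\varepsilon^{-2}$ by reusing the data and covering a class of policies. This costs a polynomial factor in the dimension $d$, whereas the original bound for $c=1$ involves only norms. To our knowledge, $\varepsilon^{-4}$ has remained the best dimension-free rate under this notion of coverage. This leads to our question:

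*How many transitions are needed to compete with a policy whose mean feature is covered, if the norms of the linear MDP are bounded but its dimension is not?*

| Algorithm | Coverage | Samples | Time | Average reward |
|---|---|---|---|---|
| Gabbianelli et al. (2023) | $C_{1/2}$, known $\Lambda$ | $d\,\varepsilon^{-4}$ | linear | ✓ |
| Hong and Tewari (2024) | mean feature | $\mathrm{poly}(d)\,\varepsilon^{-2}$ | polynomial | ✗ |
| Neu and Okolo (2024) | $C_{1/2}$ | $\mathrm{poly}(d)\,\varepsilon^{-2}$ | polynomial | ✗ |
| Gabbianelli et al. (2023) | $C_1$ | $\varepsilon^{-4}$ | linear | ✓ |
| **This paper** | $C_1$ | $\Theta(\varepsilon^{-2})$ | polynomial | ✓ |
| **This paper** | $C_c$, unknown $c\in(0,1]$ | $\widetilde\Theta(\varepsilon^{-2/c})$ | polynomial | ✓ |

*Table 1: Infinite-horizon results, with norms, horizon and coverage treated as constants. The last three rows are dimension-free.*

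We show that policy optimization is as hard as a linear estimation problem, and no harder. There are three main results.

1. A single-loop method needs $O(C_1\varepsilon^{-2})$ samples, with no dependence on the dimension or the number of actions (Corollary 3.3).
2. The same method is minimax optimal for every covariance and every ellipsoid of comparators (Theorem 3.4).
3. An adaptive version competes with all policies at once, under a new coverage measure that is always finite (Theorem 3.5). This yields the optimal rates for kernel MDPs (Corollary 3.6).

We work with the relaxed linear program of an MDP (Manne, 1960; Mehta and Meyn, 2009; Bas-Serrano et al., 2021). Earlier methods evaluate every policy iterate, which requires either an inner sampling loop or uniform convergence. We evaluate none of them. We first find a good feature occupancy, then freeze it and fit a policy to it by matching moments. For this to work, the occupancy iterates must stay near the cone generated by the features. We show that the next states in the dataset generate enough of this cone, even if none of the comparator's actions was ever logged.

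**Notation.** $\mathbb B(R)$ is the centered ball of radius $R$ in a Hilbert space, $\mathbb B=\mathbb B(1)$, and $\Pi$ denotes projection. For operators, $\|\cdot\|$ is the operator norm and $W^*$ is the adjoint. We write $\|x\|_S^2=\langle x,Sx\rangle$, $\nu(v)=\int v\,d\nu$ and $x_+=\max\{x,0\}$. Expectation given everything before iteration $t$ is $\mathbb E_t$.

## 2 Preliminaries

An MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, mean rewards $r\in[0,1]$, an initial distribution $\nu_0$ and a discount $\gamma\in[0,1)$. Policies are stationary and may be randomized. A policy $\pi$ has value functions $v^\pi,q^\pi$, normalized occupancy measures $\nu^\pi,\mu^\pi$, and return $\rho(\pi)=(1-\gamma)\nu_0(v^\pi)=\mu^\pi(r)$.

**Definition 2.1 (Linear MDP).** Let $\mathcal H$ be a separable Hilbert space and $\varphi:\mathcal X\times\mathcal A\to\mathcal H$ a known measurable map with $\|\varphi\|\le1$. The MDP is linear with norm $B\ge1$ if there are $\omega\in\mathcal H$ and a linear map $\Psi$ such that, for all bounded measurable $v$,
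$$r=\langle\varphi,\omega\rangle,\qquad Pv=\langle\varphi,\Psi v\rangle,\qquad \|\omega\|\le B,\qquad\|\Psi v\|\le B\|v\|_\infty .$$

For $\mathcal H=\mathbb R^d$ this is the model of Jin et al. (2020). For a reproducing kernel Hilbert space it is a kernel MDP. We have $q^\pi=\langle\varphi,\theta^\pi\rangle$, where
$$\theta^\pi=\omega+\gamma\Psi v^\pi,\qquad\|\theta^\pi\|\le D\doteq B/(1-\gamma).$$

Write $\varphi(x,\pi)=\sum_a\pi(a|x)\varphi(x,a)$ and $v_{\theta,\pi}(x)=\langle\varphi(x,\pi),\theta\rangle$. The *feature occupancy* of $\pi$ is $\lambda^\pi=\mu^\pi(\varphi)$. It satisfies the flow equation
$$\nu^\pi(v)=(1-\gamma)\nu_0(v)+\gamma\langle\lambda^\pi,\Psi v\rangle. \tag{1}$$
Following Neu and Okolo (2023) and Gabbianelli et al. (2023), we use the reduced Lagrangian
$$f(\lambda,\pi;\theta)=(1-\gamma)\nu_0(v_{\theta,\pi})+\langle\lambda,\ \omega+\gamma\Psi v_{\theta,\pi}-\theta\rangle .$$
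It is affine in each argument, where policies are mixed state by state.

## 3 Algorithm and Main Results

The learner receives $n$ independent copies of $(X^0,X,A,R,X')$. Here $X^0\sim\nu_0$, $(X,A)\sim\mu_B$, $X'\sim P(\cdot|X,A)$, and $R\in[0,1]$ has conditional mean $r(X,A)$. The distribution $\mu_B$ is arbitrary and unknown. We abbreviate $\varphi=\varphi(X,A)$ and set $\Lambda=\mathbb E[\varphi\otimes\varphi]$, so $\operatorname{Tr}\Lambda\le1$.

The substitution $\lambda=\Lambda\beta$ makes $f$ estimable from data (Nachum and Dai, 2020; Gabbianelli et al., 2023). With $w=\langle\varphi,\beta\rangle$, we have $\mathbb E[w\,v(X')]=\langle\Lambda\beta,\Psi v\rangle$. Hence
$$f(\Lambda\beta,\pi;\theta)=\mathbb E\big[wR+\langle\theta,g(\beta,\pi)\rangle\big],\qquad g(\beta,\pi)=(1-\gamma)\varphi(X^0,\pi)+w\big(\gamma\varphi(X',\pi)-\varphi\big). \tag{2}$$

We search over $\beta=Wu$ with $u\in\mathbb B$, where the preconditioner $W$ is a bounded operator from any separable Hilbert space into $\mathcal H$. Let $\pi_\theta$ be the greedy policy for $\langle\varphi,\theta\rangle$, with a fixed tie-breaking rule.

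**Algorithm 1: Primal-dual learning with a frozen occupancy**

*Input:* $W$, a number $V\ge1$, and $n=3m$ samples. Set $M=2BD$, $\eta=D/(2V\sqrt m)$ and $\zeta=1/(3BDV\sqrt m)$.

1. From the first $m$ samples, form the empirical covariance $\widehat\Lambda$ and the convex cone $\widehat{\mathcal C}$ generated by $\{\varphi(X_i^0,a),\varphi(X_i',a): i\le m,\ a\in\mathcal A\}$. Let $\widehat d(u)=\operatorname{dist}(\widehat\Lambda Wu,\widehat{\mathcal C})$.
2. Set $\theta_1=0$ and $u_1=0$. For $t=1,\dots,2m$, take one fresh sample and do the following.
   - Set $\pi_t=\pi_{\theta_t}$ and $\theta_{t+1}=\Pi_{\mathbb B(D)}\big(\theta_t-\eta\,g_t(Wu_t,\pi_t)\big)$, where $g_t$ is (2) evaluated on this sample.
   - If $t\le m$, compute
   $$\tilde g_{u,t}=W^*\varphi_t\big(R_t+\gamma v_{\theta_t,\pi_t}(X_t')-\langle\varphi_t,\theta_t\rangle\big)-M\,\partial\widehat d(u_t).$$
   - If $t<m$, set $u_{t+1}=\Pi_{\mathbb B}(u_t+\zeta\tilde g_{u,t})$. Otherwise set $u_{t+1}=\bar u\doteq\frac1m\sum_{s\le m}u_s$.
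3. Return $\beta_{\rm out}=W\bar u$ and the policy $\pi_{\rm out}(a|x)=\frac1m\sum_{t=m+1}^{2m}\pi_t(a|x)$.

The subgradient is $\partial\widehat d(u)=W^*\widehat\Lambda z/\|z\|$, where $z$ is the residual of projecting $\widehat\Lambda Wu$ onto $\widehat{\mathcal C}$. It is zero if $z=0$. Each iteration therefore uses one sample and at most one nonnegative least-squares solve. For the choices of $W$ in Corollary 3.3 and Theorem 3.5, all computations use the Gram matrix of the features at the observed states. They take $\mathrm{poly}(n,|\mathcal A|)$ operations and kernel evaluations.

### 3.1 Main results

**Theorem 3.1.** Suppose $\operatorname{Tr}(W^*\Lambda W)\le V^2$. For every comparator $\pi^*$, Algorithm 1 satisfies
$$\mathbb E\big[(\rho(\pi^*)-\rho(\pi_{\rm out}))_+\big]\le 8B^2D\,\inf_{u\in\mathbb B}\|\lambda^{\pi^*}-\Lambda Wu\|+\frac{62\,BDV}{\sqrt m}.$$

Let $(\sigma_j,e_j)$ be the eigenvalues and an orthonormal eigenbasis of $\Lambda$, and write $\lambda_j^\pi=\langle\lambda^\pi,e_j\rangle$.

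**Definition 3.2.** For $c\in(0,1]$, the coverage ratio of order $c$ is $C_c(\pi)=\sum_j\sigma_j^{-2c}(\lambda^\pi_j)^2$, with the convention $0/0=0$.

For $c\in\{1/2,1\}$ this is the ratio of Gabbianelli et al. Taking $W=\sqrt C\,I$ and $V=\sqrt C$, which requires no knowledge of $\Lambda$, gives the rate they asked for.

**Corollary 3.3.** If $C_1(\pi^*)\le C$ for a known $C\ge1$, then $O\big(B^4C\,(1-\gamma)^{-2}\varepsilon^{-2}\big)$ samples suffice for expected suboptimality $\varepsilon$.

A bound on $C_c$ confines $\lambda^{\pi^*}$ to an ellipsoid. For a general ellipsoid $K\mathbb B$, where the bounded operator $K$ need not commute with $\Lambda$, define
$$\mathfrak r_n(\Lambda,K)^2=\inf_W\Big\{\|K-\Lambda W\|^2+\tfrac1n\operatorname{Tr}(W^*\Lambda W)\Big\}.$$
This is the minimax risk of linear estimators of $K^*\theta$, for $\theta\in\mathbb B$, in regression with $n$ observations, design covariance $\Lambda$ and unit noise (cf. Pinsker, 1980; Pathak et al., 2024). It also governs policy optimization.

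**Theorem 3.4 (Minimax rate).**

(a) Given $\Lambda$ and $K$, Algorithm 1 can be tuned so that its expected suboptimality against every $\pi^*$ with $\lambda^{\pi^*}\in K\mathbb B$ is
$$O\Big(\frac{B^3}{1-\gamma}\big(\mathfrak r_n(\Lambda,K)+n^{-1/2}\big)\Big).$$

(b) Fix $n$, $d$ and $\gamma\in[1/2,1)$. Let $\Sigma\succeq0$ and $K_0$ be any $d\times d$ matrices with $\operatorname{Tr}\Sigma\le1/8$ and $\|K_0\|\le1$. There is a family of linear MDPs with $B=3$, sharing $\mu_B$ and a feature map into $\mathbb R^2\oplus\mathbb R^d$, with the following properties.

- The covariance is $\Lambda=\Lambda_0\oplus\Sigma$, with $\Lambda_0\succeq I/100$.
- Each member has an optimal policy whose feature occupancy lies in $K\mathbb B$, where $K=I\oplus K_0$.
- Every learner has, on some member, expected suboptimality at least
$$\frac1{600}\min\Big\{1,\frac{\mathfrak r_n(\Sigma,K_0)}{1-\gamma}\Big\}.$$

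Part (a) is Theorem 3.1 with a near-minimizing $W$ and $V^2=\max\{1,\operatorname{Tr}(W^*\Lambda W)\}$. In part (b), using $\Lambda_0^{-1}$ as the first block of $W$ gives $\mathfrak r_n(\Lambda,K)^2\le\mathfrak r_n(\Sigma,K_0)^2+200/n$. The two bounds thus agree up to universal constants and the additive term $n^{-1/2}/(1-\gamma)$.

We next remove the need to know $\Lambda$ or the coverage. Let $\mathcal N(\tau)=\sum_j\sigma_j/(\sigma_j+\tau)$ be the effective dimension at scale $\tau$, and define
$$\mathcal E_n(\pi)^2=\sum_j(\lambda_j^\pi)^2\,\min\Big\{1,\frac{\mathcal N(\sigma_j)}{n\sigma_j}\Big\}.$$
The minimum is read as $1$ when $\sigma_j=0$. Each direction is charged only the effective dimension at its own scale. Since $\mathcal N(\tau)\le\min\{d,1/\tau\}$, we always have
$$\mathcal E_n^2\le\min\{1,\ dC_{1/2}/n,\ C_1/n\}.$$

**Theorem 3.5 (Adaptivity).** There is a polynomial-time algorithm, whose only parameters are $B$, $D$ and $\delta$, such that with probability at least $1-\delta$, simultaneously for all policies $\pi$,
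$$\rho(\pi)-\rho(\pi_{\rm out})\le O\Big(B^2D\,\log^{3/2}(2n/\delta)\,\big(\mathcal E_n(\pi)+n^{-1/2}\big)\Big).$$

**Corollary 3.6 (Rates for kernel MDPs).** Fix $c\in(0,1]$, $p\in[0,1]$ and constants $B\ge3$, $Q\ge4$. Let $\gamma\ge1/2$, $C\ge10^4$ and $\varepsilon\le1/3000$. Consider all problems with $C_c(\pi^*)\le C$ and $\mathcal N(\tau)\le Q\tau^{-p}$ for $\tau\in(0,1]$. Their minimax sample complexity is
$$\widetilde\Theta\Big(C^{\kappa}\,\big((1-\gamma)\varepsilon\big)^{-2\max\{1,\kappa\}}\Big),\qquad\kappa=\frac{1+p}{2c},$$
and the algorithm of Theorem 3.5 attains it.

For $p\in(0,1)$, this covers eigenvalues $\sigma_j=O(j^{-1/p})$, as arise from Sobolev and Matérn kernels. For $p=1$, the spectral condition always holds, and the rate is $\varepsilon^{-2/c}$. In particular, under $C_{1/2}$ the dimension-free complexity is $C^2(1-\gamma)^{-4}\varepsilon^{-4}$ up to logarithms. So the exponent $4$ can be lowered to $2$ without dimension dependence for $c=1$, but not for $c=1/2$.

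## 4 Analysis

This section proves Theorem 3.1. The other results are proved in Appendices A to C.

Let $F(\lambda,\theta)=f(\lambda,\pi_\theta;\theta)$, which is affine in $\lambda$. Let $\mathcal C\supseteq\widehat{\mathcal C}$ be the closed convex cone generated by all feature vectors. The weights $w$ can be negative, so the greedy policy need not maximize $f(\Lambda\beta,\cdot\,;\theta)$. Part (c) below bounds the loss this causes.

**Lemma 4.1.** For all $\lambda,\lambda',\pi$ and $\theta\in\mathbb B(D)$:

(a) $f(\lambda^\pi,\pi;\theta)=\rho(\pi)=f(\lambda,\pi;\theta^\pi)$;

(b) $|F(\lambda,\theta)-F(\lambda',\theta)|\le4BD\|\lambda-\lambda'\|$;

(c) $f(\lambda,\pi;\theta)\le F(\lambda,\theta)+M\operatorname{dist}(\lambda,\mathcal C)$.

*Proof.* Part (a) is known from the works cited in Section 2. Its first equality follows from (1) and $\nu^\pi(v_{\theta,\pi})=\langle\lambda^\pi,\theta\rangle$. Its second follows from the definition of $\theta^\pi$.

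Part (b) holds because $\|\omega+\gamma\Psi v_{\theta,\pi_\theta}-\theta\|\le B+BD+D$.

For (c), the function $v=v_{\theta,\pi_\theta}-v_{\theta,\pi}$ takes values in $[0,2D]$, and
$$F(\lambda,\theta)-f(\lambda,\pi;\theta)=(1-\gamma)\nu_0(v)+\gamma\langle\lambda,\Psi v\rangle .$$
Since $\langle\varphi(x,a),\Psi v\rangle=Pv(x,a)\ge0$, the functional $\langle\cdot,\Psi v\rangle$ is nonnegative on $\mathcal C$. Its norm is at most $2BD=M$. ∎

Define the certificate
$$\underline\rho(\beta,\pi)=\min_{\theta\in\mathbb B(D)}f(\Lambda\beta,\pi;\theta).$$
By Lemma 4.1(a), $\underline\rho(\beta,\pi)\le\rho(\pi)$. We prove Theorem 3.1 with $\underline\rho(\beta_{\rm out},\pi_{\rm out})$ in place of $\rho(\pi_{\rm out})$, which is stronger.

Put $\lambda_t=\Lambda Wu_t$ and $\bar\lambda=\Lambda W\bar u$. The average regret of the $\theta$ updates in the first half is
$$\mathfrak R_1=\sup_{\theta\in\mathbb B(D)}\frac1m\sum_{t=1}^m\big(f(\lambda_t,\pi_t;\theta_t)-f(\lambda_t,\pi_t;\theta)\big).$$
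Define $\mathfrak R_2$ in the same way over $t=m+1,\dots,2m$. Both regrets are against a fixed $\theta$, so no inner loop is needed to control them. The next lemma shows that they are enough.

**Lemma 4.2.** On every run,
$$\underline\rho(\beta_{\rm out},\pi_{\rm out})\ge\frac1m\sum_{t=1}^m\big(F(\lambda_t,\theta_t)-M\operatorname{dist}(\lambda_t,\mathcal C)\big)-\mathfrak R_1-\mathfrak R_2 .$$

*Proof.* Fix $\theta\in\mathbb B(D)$. Since $F$ is affine in $\lambda$, Lemma 4.1(c) gives
$$
\begin{aligned}
F(\bar\lambda,\theta)=\frac1m\sum_{t\le m}F(\lambda_t,\theta)
&\ge\frac1m\sum_{t\le m}\big(f(\lambda_t,\pi_t;\theta)-M\operatorname{dist}(\lambda_t,\mathcal C)\big)\\
&\ge\frac1m\sum_{t\le m}\big(F(\lambda_t,\theta_t)-M\operatorname{dist}(\lambda_t,\mathcal C)\big)-\mathfrak R_1 .
\end{aligned}\tag{3}
$$
The last step uses that $\pi_t$ is greedy for $\theta_t$.

In the second half $\lambda_t=\bar\lambda$. Since $f$ is affine in the policy,
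$$f(\bar\lambda,\pi_{\rm out};\theta)=\frac1m\sum_{t>m}f(\bar\lambda,\pi_t;\theta)\ge\frac1m\sum_{t>m}F(\bar\lambda,\theta_t)-\mathfrak R_2 .$$
Inequality (3) holds for all points of $\mathbb B(D)$ at once. Apply it at each $\theta_t$ with $t>m$, and minimize over $\theta$. ∎

We must also show that the penalty is small at the comparator. Fix $u^*\in\mathbb B$, and put $\lambda^*=\lambda^{\pi^*}$ and $b=\|\lambda^*-\Lambda Wu^*\|$.

**Lemma 4.3.** $\mathbb E\operatorname{dist}(\lambda^*,\widehat{\mathcal C})\le Bb+V/\sqrt m$.

*Proof.* Let $w=\langle\varphi,Wu^*\rangle$ and $\bar w(X')=\mathbb E[w\mid X']$. Then $\mathbb E\bar w^2\le\mathbb Ew^2\le V^2$. Let $\nu_B'$ be the law of $X'$, and let $\nu'$ be the law of the next state under $\mu^{\pi^*}$. For $\|v\|_\infty\le1$,
$$|\nu_B'(\bar wv)-\nu'(v)|=|\langle\Lambda Wu^*-\lambda^*,\Psi v\rangle|\le Bb .$$
So, with respect to a common dominating measure, the densities of $\bar w\,d\nu_B'$ and $\nu'$ are at $L^1$ distance at most $Bb$. The second density is nonnegative, and $|x_+-y|\le|x-y|$ for $y\ge0$. Hence the bound on $|\nu_B'(\bar wv)-\nu'(v)|$ also holds with $\bar w_+$ in place of $\bar w$.

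For each sample of the first batch, define
$$Y_i=(1-\gamma)\varphi(X_i^0,\pi^*)+\gamma\,\bar w_+(X_i')\,\varphi(X_i',\pi^*)\in\widehat{\mathcal C}.$$
By (1), $\lambda^*$ is the integral of $\varphi(\cdot,\pi^*)$ against $(1-\gamma)\nu_0+\gamma\nu'$. Taking $v=v_{\theta,\pi^*}$ for unit vectors $\theta$ gives $\|\mathbb EY_i-\lambda^*\|\le Bb$. The $Y_i$ are i.i.d. with $\mathbb E\|Y_i\|^2\le V^2$. Their average lies in $\widehat{\mathcal C}$, and its expected distance from $\mathbb EY_i$ is at most $V/\sqrt m$. ∎

*Proof of Theorem 3.1.* Let $e=\|(\widehat\Lambda-\Lambda)W\|$. The operator $(\varphi\otimes\varphi)W$ has Hilbert–Schmidt norm at most $\|W^*\varphi\|$, and $\mathbb E\|W^*\varphi\|^2\le V^2$. Therefore
$$\mathbb Ee\le V/\sqrt m,\qquad\mathbb E\|\widehat\Lambda W\|^2\le V^2 .$$

By (2), $g_t(Wu_t,\pi_t)$ is an unbiased gradient of $f(\lambda_t,\pi_t;\cdot)$. Its norm is at most $1+3|\langle\varphi_t,Wu_t\rangle|$, so its second moment is at most $(4V)^2$. Lemma D.1 gives
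$$\mathbb E(\mathfrak R_i)_+\le16DV/\sqrt m\qquad(i=1,2).$$

The function $\Phi_t(u)=F(\Lambda Wu,\theta_t)-M\widehat d(u)$ is concave, and $\mathbb E_t\tilde g_{u,t}$ is a supergradient of it at $u_t$. The temporal difference in $\tilde g_{u,t}$ has magnitude at most $4D$. Hence $\mathbb E\|\tilde g_{u,t}\|^2\le(4DV+MV)^2\le(6BDV)^2$. By Lemma D.1, the regret $\mathfrak R_u=\frac1m\sum_{t\le m}(\Phi_t(u^*)-\Phi_t(u_t))$ satisfies
$$\mathbb E(\mathfrak R_u)_+\le24BDV/\sqrt m .$$

Since $\operatorname{dist}(\lambda_t,\mathcal C)\le\widehat d(u_t)+e$, Lemma 4.2 yields
$$\underline\rho(\beta_{\rm out},\pi_{\rm out})\ge\frac1m\sum_{t\le m}\Phi_t(u^*)-Me-\mathfrak R_u-\mathfrak R_1-\mathfrak R_2 .$$
Because $\lambda^*\in\mathcal C$, Lemma 4.1 gives
$$F(\Lambda Wu^*,\theta_t)\ge F(\lambda^*,\theta_t)-4BDb\ge\rho(\pi^*)-4BDb .$$
Also $\widehat d(u^*)\le e+b+\operatorname{dist}(\lambda^*,\widehat{\mathcal C})$. Combining these bounds,
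$$\rho(\pi^*)-\underline\rho(\beta_{\rm out},\pi_{\rm out})\le4BDb+M\big(2e+b+\operatorname{dist}(\lambda^*,\widehat{\mathcal C})\big)+\mathfrak R_u+\mathfrak R_1+\mathfrak R_2 .$$
By Lemma 4.3, the expected positive part is at most $8B^2Db+(6+24+32)BDV/\sqrt m$. Take the infimum over $u^*$. ∎

## 5 Extension to Average-Reward MDPs

Now let $\rho(\pi)$ be the long-run average reward. Like Gabbianelli et al. (2023), we assume uniformly bounded bias functions.

**Assumption 5.1.** Every policy has an invariant distribution $\nu^\pi$ and a constant gain $\rho(\pi)$. The equations $q^\pi=r-\rho(\pi)+Pv^\pi$ and $v^\pi(x)=\sum_a\pi(a|x)q^\pi(x,a)$ have a solution with $\|v^\pi\|_\infty\le H$.

Occupancies now refer to $\nu^\pi$, so (1) holds with $\gamma=1$. The vector $\varrho=\Psi\mathbf 1$ satisfies $\langle\varphi,\varrho\rangle=1$ and $\|\varrho\|\le B$. Set $\theta^\pi=\omega-\rho(\pi)\varrho+\Psi v^\pi$ and $D=B(H+3)$. The dual variable becomes a pair $(\theta,\xi)\in\mathbb B(D)\subset\mathcal H\oplus\mathbb R$. This ball contains every $(\theta^\pi,\rho(\pi))$. Define
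$$f(\lambda,\pi;\theta,\xi)=\xi+\langle\lambda,\ \omega-\xi\varrho+\Psi v_{\theta,\pi}-\theta\rangle,\qquad g(\beta,\pi)=\big(w(\varphi(X',\pi)-\varphi),\ 1-w\big).$$
Run Algorithm 1 with these definitions and $\gamma=1$, subtracting $\xi_t$ from the temporal difference. The samples $X^0$ are not needed.

**Theorem 5.2.** Under Assumption 5.1, Theorems 3.1 and 3.5 hold with $D=B(H+3)$. For $H\ge16$, Theorem 3.4 and Corollary 3.6 hold with $H/8$ in place of $1/(1-\gamma)$.

*Proof.* Since $\mathbb Ew=\langle\Lambda\beta,\varrho\rangle$, identity (2) holds with $(\theta,\xi)$ in place of $\theta$. Lemma 4.1(a) follows from (1), from $\langle\lambda^\pi,\varrho\rangle=1$, and from evaluating $f$ at $(\theta^\pi,\rho(\pi))$. In part (b), the Lipschitz constant is $B+2BD+D\le4BD$. Part (c) and Lemmas 4.2 and 4.3 are unchanged.

We still have $\|g\|\le1+3|w|$, and the temporal difference is at most $1+3D\le4D$. The upper-bound proofs use nothing else. The lower bound is proved in Appendix B. ∎

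## 6 Discussion and Final Remarks

**Closest results.** Zanette et al. (2021) proved finite-horizon upper and lower bounds under mean-feature coverage in finite dimension. Hong and Tewari (2024) and Neu and Okolo (2024) gave the infinite-horizon bounds in Table 1. Pointwise pessimism (Jin et al., 2021) applies to kernels, but requires coverage of individual feature vectors. Analyses through squared Bellman errors (Xie et al., 2021) inherit the prediction error of regression, which is of order $n^{-1/4}$ over an unrestricted Hilbert ball. Corollary 3.3 attains $n^{-1/2}$ over the same ball.

Li et al. (2022) showed that the shape of the confidence set matters in linear contextual bandits. Long and Han (2021) studied kernel RL with a simulator, using a first-moment complexity that ranges over all policies. Sharp kernel rates are known for evaluating a given policy (Duan et al., 2021; Mou et al., 2023) and for online Sobolev MDPs (Hu and Simchi-Levi, 2026). We view $C_c$ as a source condition, in the sense used for kernel regression by Caponnetto and De Vito (2007), placed on the comparator instead of the regression function.

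**Borrowed ideas.** Planners based on core sets keep occupancies in a known feature hull (Shariff and Szepesvári, 2020; Neu and Okolo, 2023). Golowich et al. (2023) impose nonnegativity on sampled features when building their emulators. Matching moments by averaging best responses comes from apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007). The certificate $\underline\rho$ is a minimax value bound in the sense of Jiang and Huang (2020). The new steps are Lemmas 4.2 and 4.3, which make these ideas work with signed weights and offline data.

**Limitations.** The running time is polynomial, and we do not know whether these rates are attainable in time $O(nd|\mathcal A|)$. We assume an operator bound on $\Psi$, as Neu and Okolo (2024) do, whereas the theorem of Gabbianelli et al. needs only a bound on $\theta^\pi$. Our optimality claims treat $B$ as a constant. If $B$ is as large as $\sqrt d$, the bound of Neu and Okolo depends better on $d$.

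The lower bound concerns learners that return a stationary policy, and it uses exponentially many actions. Remark B.2 obtains the exponent $4$ with two actions. The horizon dependence is shown to be tight for general $\mu_B$, and might improve when $\mu_B$ is an occupancy measure. Finally, Assumption 5.1 cannot be restricted to the comparator without further coverage assumptions (Zurek et al., 2025).

# Supplementary Material

## A Proof of Theorem 3.5

### A.1 The adaptive algorithm

Let $J=\lceil\log_2(2/\delta)\rceil$, $m=\lfloor n/(10J)\rfloor$ and $L=1+\lfloor\log_2m\rfloor$. Let $\tau_l=2^{-l}$ for $0\le l<L$, so that $\tau_l\ge1/m$. Split the data into $J$ blocks of $5m$ samples and a validation set of size $N\ge n/2$. In each block, proceed as follows.

1. From the first $m$ samples, form the empirical covariance $\widetilde\Lambda$ and set $S_l=\widetilde\Lambda+\tau_lI$.
2. From the next $m$ samples, compute $N_l=1+\frac1m\sum_i\|\varphi_i\|^2_{S_l^{-1}}$.
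3. Define $W_0:\mathcal H^L\to\mathcal H$ by $W_0u=\sum_l(N_lS_l)^{-1/2}u_l$.
4. For each $\alpha\in\{1,2,4,\dots\}$ with $\alpha\le56\sqrt{Lm}$, run Algorithm 1 on the last $3m$ samples with $W=\alpha W_0$ and $V=\alpha\sqrt{8L}$.

This produces a list of $k$ candidates $(\beta,\pi)$. Put $\iota=\log(8k/\delta)$, and let $\widehat{\mathbb E}$ be the average over the validation set. Return the policy of the candidate that maximizes
$$\widehat{\mathbb E}[wR]-D\big\|\widehat{\mathbb E}\,g(\beta,\pi)\big\|-40D\,\hat s\sqrt{\iota/N},\qquad \hat s^2=1+\widehat{\mathbb E}w^2+\iota\|\beta\|^2/N. \tag{4}$$
If $m=0$ or $\iota>N$, then $n=O(\log(2n/\delta))$ and the theorem is trivial. We exclude these cases.

### A.2 The preconditioner

**Lemma A.1.** We have $\|W_0\|^2\le2m$, $\ \mathbb E\operatorname{Tr}(W_0^*\Lambda W_0)\le L$, and $\mathbb EN_l\le1+2\mathcal N(\tau_l)$.

*Proof.* The first claim follows from $\sum_l\tau_l^{-1}\le2m$.

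For the second, condition on $S_l$. Let $\xi_1,\dots,\xi_m$ be the summands in $N_l$, and let $\xi_0$ be an independent copy. Since $\xi_0\le m$, we have $\xi_0/N_l\le m\xi_0/\sum_{i=0}^m\xi_i$. By exchangeability, this has mean at most $1$. Summing over $l$ proves the claim.

The third claim uses the leave-one-out argument of Mourtada and Rosasco (2022). Let $\varphi_0$ be a fresh feature and $T=m\widetilde\Lambda+\varphi_0\otimes\varphi_0$. Then $T+m\tau_lI\preceq2mS_l$. Exchangeability gives
$$\mathbb E\|\varphi_0\|^2_{S_l^{-1}}\le\frac{2m}{m+1}\,\mathbb E\operatorname{Tr}\big(T(T+m\tau_lI)^{-1}\big).$$
The trace is concave in $T$, and $\mathbb ET=(m+1)\Lambda$. By Jensen's inequality, the right side is at most $2\mathcal N(\tau_l)$. ∎

### A.3 A good candidate exists

Fix $\pi^*$ and drop it from the notation. Note that $\mathcal N(\sigma_j)\ge1/2$ whenever $\sigma_j>0$. Let
$$\mathcal I=\{j:\sigma_j>0,\ \mathcal N(\sigma_j)\le m\sigma_j/2\}.$$
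For $j\in\mathcal I$ we have $\sigma_j\in[1/m,1]$. So the sets $\mathcal I_l=\{j\in\mathcal I:\tau_l/2<\sigma_j\le\tau_l\}$ partition $\mathcal I$. Define
$$\beta_l=\sum_{j\in\mathcal I_l}\frac{\lambda_j}{\sigma_j}e_j,\qquad u^\circ=\big((N_lS_l)^{1/2}\beta_l\big)_{l<L}.$$
Then
$$\|\lambda^{\pi^*}-\Lambda W_0u^\circ\|^2=\sum_{j\notin\mathcal I}\lambda_j^2\le2\mathcal E_m^2 .$$
For $j\in\mathcal I_l$ we have $1+2\mathcal N(\tau_l)\le4\mathcal N(\sigma_j)$ and $\sigma_j+\tau_l\le3\sigma_j$. Two applications of Cauchy–Schwarz give
$$\mathbb E\|u^\circ\|\le\sum_l\sqrt{\mathbb EN_l}\,\|\beta_l\|_{\Lambda+\tau_lI}\le\sum_l\Big(12\sum_{j\in\mathcal I_l}\frac{\mathcal N(\sigma_j)\lambda_j^2}{\sigma_j}\Big)^{1/2}\le\sqrt{12Lm}\;\mathcal E_m .$$
By Markov's inequality, with probability at least $3/4$,
$$\operatorname{Tr}(W_0^*\Lambda W_0)\le8L\quad\text{and}\quad\|u^\circ\|\le28\sqrt{Lm}\,\mathcal E_m. \tag{5}$$

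Let $\alpha$ be the smallest grid value that is at least $28\sqrt{Lm}\,\mathcal E_m$. It exists because $\mathcal E_m\le1$, and it satisfies $\alpha\le1+56\sqrt{Lm}\,\mathcal E_m$.

Condition on the first $2m$ samples and on (5). Apply the certificate form of Theorem 3.1 with $u^*=u^\circ/\alpha$, followed by Markov's inequality. With conditional probability at least $2/3$, the candidate for this $\alpha$ satisfies
$$\rho(\pi^*)-\underline\rho(\beta,\pi)\le O\big(B^2DL(\mathcal E_m+m^{-1/2})\big),\qquad\mathbb Ew^2\le8L\alpha^2,\qquad\|\beta\|^2\le2m\alpha^2. \tag{6}$$
The blocks are independent, and each succeeds with probability at least $1/2$. So some candidate satisfies (6) with probability at least $1-\delta/2$.

### A.4 Validation

Condition on the candidates. For each one, put $z=\iota\|\beta\|^2/N$. Apply Lemma D.2 to $w^2$ and to $Y=(wR,g(\beta,\pi))$, using $|w|\le\|\beta\|$ and $\|Y\|\le1+4|w|$. With probability at least $1-\delta/2$, every candidate satisfies
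$$|\widehat{\mathbb E}w^2-\mathbb Ew^2|\le3z+\tfrac12\mathbb Ew^2$$
and
$$\|\widehat{\mathbb E}Y-\mathbb EY\|\le\frac{2(1+4\|\beta\|)\iota}{N}+\big(1+4\sqrt{\mathbb Ew^2}\big)\sqrt{\frac{2\iota}N}.$$
The first inequality gives $\mathbb Ew^2\le6\hat s^2$. The second bound is then at most $26\hat s\sqrt{\iota/N}$.

By (2), $\underline\rho=\mathbb E[wR]-D\|\mathbb Eg\|$, which is a $\sqrt2D$-Lipschitz function of $\mathbb EY$. Each score (4) therefore lies in $[\underline\rho-80D\hat s\sqrt{\iota/N},\ \underline\rho]$. It follows that $\rho(\pi_{\rm out})$ is at least the score of the candidate in (6). For that candidate,
$$\hat s^2\le1+\tfrac32\mathbb Ew^2+4z=O\big((L+\iota)\alpha^2\big).$$

Finally, $m\mathcal E_m^2\le n\mathcal E_n^2$, and $L$, $\iota$ and $n/m$ are all $O(\log(2n/\delta))$. This proves the stated bound for the fixed policy $\pi^*$.

Call this bound $\Gamma(\pi^*)$. It is a deterministic function of $\pi^*$. Choose $\pi^*$ to maximize $\rho(\pi)-\Gamma(\pi)$ to within $n^{-1/2}$. The bound for this one policy implies the bound for all policies, with a larger constant. ∎

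## B Proof of the Lower Bound

We prove Theorem 3.4(b) and its average-reward version together. Write $\mathfrak r=\mathfrak r_n(\Sigma,K_0)$, and assume $\mathfrak r>0$.

**Lemma B.1.** There are $\chi_1,\dots,\chi_d\in\mathbb R^d$ such that the vectors $K_0^*\chi_j$ are orthogonal and
$$\sum_j\|\chi_j\|^2\le1,\qquad n\|\chi_j\|_\Sigma^2\le1\ \text{ for all } j,\qquad t^2\doteq\sum_j\|K_0^*\chi_j\|^2\ge\mathfrak r^2 .$$

*Proof.* Over $S\succeq0$ with $\operatorname{Tr}S\le1$,
$$\mathfrak r^2=\inf_W\max_S\Big\{\operatorname{Tr}\big((K_0-\Sigma W)^*S(K_0-\Sigma W)\big)+\tfrac1n\operatorname{Tr}(W^*\Sigma W)\Big\}.$$
The objective is convex in $W$ and affine in $S$, and $S$ ranges over a compact convex set. By the minimax theorem, some $S$ makes the objective at least $\mathfrak r^2$ for every $W$.

Put $T=nS^{1/2}\Sigma S^{1/2}$ and $U=S^{1/2}(I+T)^{-1/2}$. Take $W=nUU^*K_0$, and let $E=(I+T)^{-1}S^{1/2}K_0$. Then $S^{1/2}(K_0-\Sigma W)=E$ and $W^*\Sigma W/n=E^*TE$. The objective equals $\operatorname{Tr}(E^*(I+T)E)=\operatorname{Tr}(K_0^*UU^*K_0)$, which is therefore at least $\mathfrak r^2$.

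Also $\operatorname{Tr}(UU^*)\le1$ and $nU^*\Sigma U=T(I+T)^{-1}\preceq I$. Let the $\chi_j$ be the images under $U$ of an orthonormal eigenbasis of $U^*K_0K_0^*U$. ∎

**The instances.** Set $h=(1-\gamma)/8$ in the discounted case. In the average-reward case, set $h=1/H$ and $\gamma=1$. In both cases $h\le1/16$. Let $\alpha=\min\{1/8,h/t\}$. For $s\in\{\pm1\}^d$, define
$$\Delta_s=\alpha\sum_js_j\chi_j,\qquad z_s=\frac1{2t}K_0K_0^*\sum_js_j\chi_j\in\tfrac12K_0\mathbb B .$$
With $a_j=\|K_0^*\chi_j\|^2$, orthogonality gives
$$\langle z_{s'},\Delta_s\rangle=\frac\alpha{2t}\sum_js_js_j'a_j\in[-h/2,h/2]. \tag{7}$$
Call $s$ *admissible* if $\|\sum_js_j\chi_j\|\le2$, in which case $\|\Delta_s\|\le1/4$. By Markov's inequality, at least three quarters of all sign vectors are admissible.

There is one MDP for each admissible $s$. The states are $0$ and $1$, and the initial state is $1$. Each state-action pair has a feature $(r/2,(1-r)/2,z)$. It yields the deterministic reward $r$ and leads to state $1$ with probability $r+\langle z,\Delta_s\rangle$. The pairs are as follows.

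- In state $0$, every action has $r=h$ and $z=0$.
- In state $1$, there is an action for each $s'\in\{\pm1\}^d$, with $r=1-h$ and $z=z_{s'}$.
- In state $1$, there are also *probe* actions, with $r=1/2$ and $z=\sum_j\pm\sqrt{2\sigma_j}\,e_j$. Here $(\sigma_j,e_j)$ are the eigenpairs of $\Sigma$.

In all cases $\|z\|\le1/2$, and the transition probabilities are valid. For probes they lie in $[3/8,5/8]$. The MDP is linear with $B=3$, since we can take
$$\omega=(2,0,0),\qquad\Psi v=\big(2v(1),\,2v(0),\,(v(1)-v(0))\Delta_s\big).$$

Let $\mu_B$ put mass $1/2$ on state $0$ and spread the rest uniformly over the probes. Then $\Lambda=\Lambda_0\oplus\Sigma$. We have $\det\Lambda_0=(1-2h)^2/256$ and $\operatorname{Tr}\Lambda_0\le3/16$, so $\Lambda_0\succeq I/100$.

**Suboptimality.** Let $\pi^*$ play action $s$ in state $1$. The Bellman equations give
$$G\doteq v^{\pi^*}(1)-v^{\pi^*}(0)=\frac{1-2h}{1-\gamma+\gamma(2h-\alpha t/2)},\qquad\text{so}\quad\gamma G\ge\frac1{25h}.$$
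Action $s$ maximizes both the reward and the probability of staying in state $1$. Hence $\pi^*$ is optimal. The two blocks of $\lambda^{\pi^*}$ lie in $\frac12\mathbb B$ and $\frac12K_0\mathbb B$, so $\lambda^{\pi^*}\in K\mathbb B$.

Suppose a policy $\pi$ lowers the probability of staying in state $1$ by $x$, relative to $\pi^*$. The flow equation gives $\nu^\pi(1)\ge h/(2h+x)$ in both settings. By the performance difference identity,
$$\rho(\pi^*)-\rho(\pi)\ge\nu^\pi(1)\,\gamma Gx\ge\frac{x}{25(2h+x)} .$$

Draw an action from $\pi(\cdot|1)$, replace any probe by the all-ones sign vector, and call the result $\hat s$. Set
$$x'=\frac\alpha t\sum_ja_j\,\mathbb P(\hat s_j\ne s_j\mid\pi)\le h .$$
A probe lowers the probability of staying by more than $h$. Together with (7), this shows $x\ge x'$. Therefore
$$\rho(\pi^*)-\rho(\pi)\ge x'/(75h). \tag{8}$$

**Testing.** Let two admissible sign vectors differ only in coordinate $j$. Only the probes distinguish their MDPs. Using $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le(y-y')^2/(y'(1-y'))$, the divergence between the laws of the two datasets is at most
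$$n\cdot\frac12\cdot\frac{64}{15}\cdot4\alpha^2\cdot2\|\chi_j\|_\Sigma^2\le\frac4{15}.$$
By Pinsker's inequality, the two probabilities of $\hat s_j\ne s_j$ sum to at least $1/2$.

At most $2^{d-2}$ vertices of the cube are inadmissible. So at least $2^{d-2}$ of the $2^{d-1}$ edges in direction $j$ have two admissible endpoints. The average of $\mathbb P_s(\hat s_j\ne s_j)$ over admissible $s$ is thus at least $1/8$, for every $j$.

Some admissible $s$ therefore has $\mathbb Ex'\ge\alpha t/8$. By (8), the expected suboptimality on that MDP is at least
$$\frac{\alpha t}{600h}=\frac1{600}\min\Big\{1,\frac t{8h}\Big\}.$$
Since $t\ge\mathfrak r$, this is the claimed bound. In the average-reward case, every policy has a bias function with $v^\pi(0)=0$ and $|v^\pi(1)|\le1/h$, so Assumption 5.1 holds. ∎

**Remark B.2.** For $c=1/2$, the exponent $4$ already appears with two actions and a uniform behavior policy, in a standard example of the type used by Abe and Long (1999). Take $\gamma=0$ and $k$ states, drawn uniformly at every step. The actions are $a=\pm1$, with features $(1,ae_j)/\sqrt2$ in state $j$ and Bernoulli rewards of mean $\frac12+as_j/(4\sqrt k)$. Then $B\le\sqrt2$ and $C_{1/2}(\pi^*)=2$. For $n\le k^2/4$, neighboring instances have divergence at most $1/3$. Each sign is then missed with probability at least $1/4$ on average, so the suboptimality is at least $1/(8\sqrt k)$.

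## C Detailed Computations for Corollary 3.6

**Upper bound.** We have $\mathcal N(\sigma)/(n\sigma)\le(Q/n)\sigma^{-2c\kappa}$. If $\kappa\ge1$, the inequality $\min\{1,x\}\le x^{1/\kappa}$ gives
$$\mathcal E_n(\pi^*)^2\le C\,(Q/n)^{1/\kappa}.$$
If $\kappa<1$, Hölder's inequality and $\|\lambda^{\pi^*}\|\le1$ give
$$\mathcal E_n(\pi^*)^2\le\frac Qn\sum_j\lambda_j^2\sigma_j^{-2c\kappa}\le\frac{QC^\kappa}n .$$
Apply Theorem 3.5 with $\delta=\varepsilon/2$.

**Lower bound.** Let $\bar\varepsilon=3000(1-\gamma)\varepsilon\le1$. Set $a=\bar\varepsilon$ if $\kappa\ge1$, and $a=1$ otherwise. Let
$$\sigma=(a^2/C)^{1/(2c)}\le1/100,\qquad d=\lceil\sigma^{-p}/16\rceil .$$
Use the instances of Appendix B with $\Sigma=\sigma I_d$ and $K_0=aI_d$. They satisfy all the required conditions:

- $\operatorname{Tr}\Sigma\le1/16+\sigma\le1/8$;
- $\mathcal N(\tau)\le2+d(\sigma/\tau)^p\le4\tau^{-p}$ for $\tau\le1$;
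- $C_c(\pi^*)\le100^{2c}/4+a^2\sigma^{-2c}/4\le C$.

The squared operator norm is at least $1/d$ times the squared Frobenius norm. Making this replacement and minimizing over $W$ entry by entry gives
$$\mathfrak r_n(\Sigma,K_0)^2\ge\frac{a^2}{1+n\sigma/d}\ge\frac{a^2}{1+16n(a^2/C)^\kappa}.$$
If $n\le C^\kappa\bar\varepsilon^{-2\max\{1,\kappa\}}$, this is at least $\bar\varepsilon^2/17$ in both cases. Theorem 3.4(b) then gives expected suboptimality at least $\frac1{600}\min\{1,3000\varepsilon/\sqrt{17}\}>\varepsilon$. ∎

## D Auxiliary Lemmas

The first lemma is the standard guarantee for stochastic gradient descent, in a form that lets the comparator depend on the whole run.

**Lemma D.1.** Let $y_1\in\mathbb B(R)$ and $y_{t+1}=\Pi_{\mathbb B(R)}(y_t-\eta\tilde g_t)$, where $\mathbb E\|\tilde g_t\|^2\le G^2$ and $\eta=2R/(G\sqrt m)$. With $g_t=\mathbb E_t\tilde g_t$,
$$\mathbb E\Big(\sup_{y\in\mathbb B(R)}\frac1m\sum_{t=1}^m\langle y_t-y,g_t\rangle\Big)_+\le\frac{4RG}{\sqrt m}.$$

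*Proof.* Projection is nonexpansive. Expanding $\|y_{t+1}-y\|^2$ and telescoping gives, for all $y\in\mathbb B(R)$,
$$\sum_t\langle y_t-y,\tilde g_t\rangle\le\frac{2R^2}\eta+\frac\eta2\sum_t\|\tilde g_t\|^2 .$$
The right side has mean at most $2RG\sqrt m$. Replacing $\tilde g_t$ by $g_t$ on the left adds at most
$$\Big|\sum_t\langle y_t,g_t-\tilde g_t\rangle\Big|+R\,\Big\|\sum_t(g_t-\tilde g_t)\Big\| .$$
Martingale differences are orthogonal, so each of these two terms has mean at most $RG\sqrt m$. ∎

**Lemma D.2 (Smale and Zhou, 2007, Lemma 2).** Let $Y_1,\dots,Y_N$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|\le a$ almost surely. With probability at least $1-2e^{-\iota}$,
$$\Big\|\frac1N\sum_iY_i-\mathbb EY_1\Big\|\le\frac{2a\iota}N+\sqrt{\frac{2\iota\,\mathbb E\|Y_1\|^2}N}.$$
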